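# When Does the G-Formula Have a Limit? Rotating Treatment Effects under Gaussian Functional Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects under continuous monitoring can be defined by applying the g-formula on a partition of time and letting the mesh shrink. Ying (2024) bases identification for dynamic regimes on the assumption that the limit exists in total variation and is absolutely continuous. We ask whether an observed law can rule this out for every nontrivial intervention at once. We answer for stationary Gaussian data with a scalar treatment, finitely many covariates, two-sided power-law spectral bounds, and an observed pre-study record. If the treatment row of the spectral factor has a limiting direction at infinity, the attainable limits are exactly the absolutely continuous changes of drift in that direction. Otherwise only the observed law is attainable. The second case includes the parsimonious Matérn model whenever treatment is correlated with a covariate and their smoothness parameters do not differ by an even integer. In that case, with one covariate, the g-formula for an incremental regime is asymptotically periodic in the logarithm of a uniform mesh, although its weights have the same lognormal law on every partition. We find all its setwise limits along uneven partitions, and show that the rotation persists when only grid values are used.

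## 1 Introduction

The g-formula (Robins 1986) adjusts for feedback between treatment and confounders. It factors the observed law in time order and replaces the treatment factors by those of a chosen regime. Monitoring devices now produce functional longitudinal data (FLD), in which both treatment and confounders are curves. Such data have no next time point, so the factorization needs a new definition.

Ying (2022, 2024) proposes to cut time into blocks, put the treatment segment before the covariate segment in each block, and pass to the limit. A regime is called *intervenable* if the resulting laws converge in total variation, and the limit is the *target distribution*. Ying (2024) allows regimes that respond to the history and depend on the observed treatment mechanism. The weighting process, doubly robust formula and influence curve of that paper are all built from the target.

One might expect intervenability to be a condition on the regime, which a gentle enough intervention will meet. The convergence theorem of Sun and Crawford (2023) for linear diffusions encourages this view. We reverse the question: **given the observed law, which distributions are the target of some regime, and can the answer be none except the observed law?**

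We study stationary Gaussian FLD with a scalar treatment, an observed pre-study record, and finite smoothness in the sense of Assumption 1. We proceed in four steps:

1. We determine all targets. They are either the changes of drift in one fixed direction, or the observed law alone (Theorem 1).
2. We give tests based on the cross-spectrum (Theorem 2). These settle two standard Matérn families. For example, a parsimonious Matérn pair with smoothness $1/2$ and $3/2$ and nonzero correlation has no nontrivial target (Corollary 1).
3. For one covariate and a nonreal limiting cross-spectrum, we show that the effect of an incremental regime rotates at an explicit speed in the logarithm of the mesh. We also find all its limits along uneven partitions (Theorem 3).
4. In the same setting, we prove the rotation for the ordinary discrete-time g-formula on sampled values (Theorem 4).

These results concern the observed-data functional, so they apply whatever is assumed about potential outcomes.

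Section 2 fixes notation and Section 3 defines regimes and targets. Section 4 classifies targets and Section 5 describes the rotation. Section 6 reviews earlier work and Section 7 concludes. The appendices contain all proofs.

## 2 Preliminaries

The study runs over $[0,1]$. The processes are as follows.

1. $X=(A,L)$ is a centered, continuous, stationary Gaussian process on $\mathbb R$ with values in $\mathbb R^d$, $d\ge2$. Its first coordinate $A$ is the treatment. The others, $L$, are covariates and include the outcomes.
2. Its spectral density $f$ satisfies $\mathbb E\{X(t)X(0)^\top\}=(2\pi)^{-1}\int e^{i\omega t}f(\omega)\,d\omega$.
3. $\mathscr F_t=\sigma\{X(u):u\le t\}$, so the record before time $0$ is a baseline covariate. The observed law on $\mathscr F_1$ is $\mathbb P$. Paths up to time $t$ are written $\bar a(t)$ and $\bar l(t)$.
4. A partition $\Delta$ has points $0=t_0<\dots<t_K=1$, steps $\eta_j=t_{j+1}-t_j$, and mesh $|\Delta|=\max_j\eta_j$. We put $\mathscr G_j=\mathscr F_{t_j}\vee\sigma\{\bar A(t_{j+1})\}$.

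We also need some analytic notation.

1. $\mathbb C_+=\{\operatorname{Re}s>0\}$. A hat denotes the Laplace transform, a star the conjugate transpose, and $e_1$ the first basis vector. The constant $C$ may change between lines.
2. A *factor* is an analytic $d\times d$ matrix function $g$ on $\mathbb C_+$, real on $(0,\infty)$, with $g$ and $g^{-1}$ bounded.
3. We use the spectral factorization theorem (Rozanov 1967). Suppose $\Phi(\omega)$ is positive definite, $\Phi$ and $\Phi^{-1}$ are bounded, and $\Phi(-\omega)=\overline{\Phi(\omega)}$. Then $\Phi(\omega)=g(i\omega)g(i\omega)^*$ almost everywhere for a factor $g$, unique up to a constant orthogonal matrix on the right. If $\Phi$ is $2\pi$-periodic, $g$ is an analytic function of $e^{-s}$ on the unit disc.

## 3 Causal Parameters of Interest

A *regime* $\mathbb G$ supplies a probability kernel $\mathbb G\{d\bar a(t_{j+1})\mid\mathscr F_{t_j}\}$ for each block of each partition. It may be static or dynamic, and it may depend on $\mathbb P$ and $\Delta$ in any way. Starting from the observed baseline law, the g-formula is

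$$
\mathbb P_{\mathbb G,\Delta}=\mathbb P|_{\mathscr F_0}\prod_{j=0}^{K-1}\mathbb G\{d\bar a(t_{j+1})\mid\mathscr F_{t_j}\}\,\mathbb P\{d\bar l(t_{j+1})\mid\mathscr G_j\}.\tag{1}
$$

Let $r_j$ be the density of the absolutely continuous part of the $j$th kernel relative to the observed treatment kernel. Then $r_j$ is $\mathscr G_j$-measurable and $\mathbb E(r_j\mid\mathscr F_{t_j})\le1$. The inverse probability weight is $Q_\Delta=\prod_jr_j$.

Following Ying, we set undefined conditional laws to zero, so that $d\mathbb P_{\mathbb G,\Delta}=Q_\Delta\,d\mathbb P$. Other versions add only a $\mathbb P$-singular measure and lead to the same targets.

**Definition 1 (Target).** A probability measure $\mathbb P'\ll\mathbb P$ is a *target* if, for some regime, $\|\mathbb P_{\mathbb G,\Delta}-\mathbb P'\|_{\rm TV}\to0$ as $|\Delta|\to0$. It is *nontrivial* if $\mathbb P'\ne\mathbb P$.

This definition combines the assumptions called Intervenable and Positivity in Ying (2024). The observed law is always a target, since treatment can be left alone.

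Our running example is an exponential tilt (Kennedy 2019; Díaz and Hejazi 2020).

**Definition 2 (Incremental regime).** Let $\epsilon_j$ be the error in predicting $A(t_{j+1})$ from $\mathscr F_{t_j}$, standardized to variance one. For $\delta\neq0$, the regime $\mathbb G_\delta$ has
$$r_j=\exp\big(\delta\sqrt{\eta_j}\,\epsilon_j-\delta^2\eta_j/2\big).$$

This regime moves the next dose by $\delta\sqrt{\eta_j}$ conditional standard deviations. On every partition $\log Q_\Delta\sim N(-\delta^2/2,\delta^2)$, so overlap does not deteriorate as the mesh shrinks.

## 4 Existence of Targets

### 4.1 Spectral assumptions

**Assumption 1 (Finite smoothness).** There are $\nu_1,\dots,\nu_d>0$ such that, with $\alpha_j=\nu_j+\frac12$, the matrix function
$$\Phi_{jk}(\omega)=(1+i\omega)^{\alpha_j}f_{jk}(\omega)(1-i\omega)^{\alpha_k}$$
is bounded and has a bounded inverse.

The assumption says that coordinate $j$ is as smooth as a Matérn process of order $\nu_j$, and that the coordinates stay away from collinearity at all frequencies.

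Let $g$ be a factor of $\Phi$. The Wold representation (Rozanov 1967) is

$$
X(t)=\int_{-\infty}^tk(t-u)\,dW(u),\qquad \hat k(s)=\operatorname{diag}\{(1+s)^{-\alpha_j}\}\,g(s).\tag{2}
$$

Here $W$ is a standard $d$-dimensional Brownian motion with $W(0)=0$, whose increments before $t$ generate $\mathscr F_t$. We write $g_A=g^\top e_1$ and $k_A=k^\top e_1$ for the treatment rows.

Our explicit results use a further condition.

**Assumption 2 (High-frequency limit).** $\Phi(\omega)\to\Sigma$ as $\omega\to+\infty$.

The matrix $\Sigma$ is Hermitian and positive definite. It need not be real, even when $f$ is.

### 4.2 Existence criteria

**Theorem 1 (Classification of targets).** *Suppose Assumption 1 holds.*

*(a) If $g_A(s)/|g_A(s)|\to v$ as $s\to+\infty$ along the real axis, the targets are exactly the laws $\mathbb P'\ll\mathbb P$ that agree with $\mathbb P$ on $\mathscr F_0$ and under which $w\cdot W$ is an $\mathscr F_t$-martingale on $[0,1]$ for every $w\perp v$.*

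*(b) If $g_A(s)/|g_A(s)|$ has no limit, the only target is $\mathbb P$.*

This theorem says that a regime can change only the noise attributed to treatment. Informally, blocks of length $\eta$ attribute to treatment the noise in direction $g_A(1/\eta)$. If that direction settles, every absolutely continuous adapted change of drift along it is attainable. If it does not, no choice of regime helps, even one tuned to the partition.

The factor $g$ is rarely explicit, so we next read the alternative from the spectrum.

**Theorem 2 (Spectral tests).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\Sigma e_1$ is not real, there is no nontrivial target. More strongly, if $\mathbb P_{\mathbb G,\Delta_n}$ converges in total variation to a probability measure $\mathbb P'\ll\mathbb P$ along even one sequence with $|\Delta_n|\to0$, then $\mathbb P'=\mathbb P$.*

*(b) If $\Sigma e_1$ is real and $\int_1^\infty|\{\Phi(\omega)-\Sigma\}e_1|\,d\omega/\omega<\infty$, nontrivial targets exist.*

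*(c) Let $d=2$ and $\int_1^\infty\|\Phi(\omega)-\Sigma\|^2d\omega/\omega<\infty$. Then nontrivial targets exist if and only if $\int_1^R\operatorname{Im}\Phi_{12}(\omega)\,d\omega/\omega$ has a finite limit as $R\to\infty$.*

This theorem locates the obstruction in the part of the dependence between treatment and covariates that is a quarter cycle out of phase, after differences in smoothness have been filtered out. In part (c), the total of this dependence over all scales must converge.

**Corollary 1 (Matérn models).**

*(a) Consider the parsimonious model of Gneiting, Kleiber and Schlather (2010),*
$$f_{jk}(\omega)=\rho_{jk}(\kappa^2+\omega^2)^{-(\nu_j+\nu_k+1)/2},$$
*with $\kappa>0$ and $(\rho_{jk})$ real and positive definite. Nontrivial targets exist if and only if $\nu_j-\nu_1$ is an even integer for every $j$ with $\rho_{1j}\ne0$.*

*(b) Consider the model of Yarger, Stoev and Hsing (2023),*
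$$f_{jk}(\omega)=\sigma_{jk}(\kappa_j+i\omega)^{-\alpha_j}(\kappa_k-i\omega)^{-\alpha_k},\qquad\omega>0,$$
*with $\kappa_j>0$ and $(\sigma_{jk})$ Hermitian and positive definite. Nontrivial targets exist if and only if every $\sigma_{1j}$ is real.*

Part (a) shows that failure is typical in a standard time-reversible model, and that it occurs at arbitrarily weak correlation. In the bivariate case of (b), the likelihood ratio test of $\operatorname{Im}\sigma_{12}=0$ proposed by Yarger et al. becomes a test of whether any nontrivial target exists.

## 5 Understanding the Functional When No Limit Exists

Total variation is a demanding mode of convergence, and one might hope that outcome means converge anyway. To examine this, take $d=2$ and define

$$
\gamma=\frac1\pi\operatorname{artanh}\frac{|\operatorname{Im}\Sigma_{12}|}{\sqrt{\det\operatorname{Re}\Sigma}},\qquad
\varrho=\left\{\frac{2\nu_1}{(\nu_1+\frac12)^2+\gamma^2}\right\}^{1/2}.\tag{3}
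$$

Write $\mathbf n(\theta)=(\cos\theta,\sin\theta)^\top$. For a bounded deterministic $b:[0,1]\to\mathbb R^2$, let $\mathbb P^b$ be the law that keeps the baseline and gives $W$ the drift $b$. Its expectation is $\mathbb E^b$.

**Theorem 3 (Rotation and rearrangement).** *Suppose $d=2$, Assumptions 1 and 2 hold, and $\gamma>0$. After possibly changing the sign of one coordinate of $W$, there is a continuous function $\theta$ satisfying*
$$\theta(\lambda\eta)-\theta(\eta)\to\gamma\log\lambda\qquad(\eta\downarrow0),\tag{4}$$
*locally uniformly in $\lambda>0$, with the following properties.*

*(a) On the uniform partition $\Delta_K$ with $K$ blocks, for every $Y\in L^2(\mathbb P)$,*
$$\mathbb E_{\mathbb G_\delta,\Delta_K}(Y)-\mathbb E^{\delta\varrho\,\mathbf n(\theta(1/K))}(Y)\to0.$$

*(b) The setwise limits of $\mathbb P_{\mathbb G_\delta,\Delta_n}$ along sequences with $|\Delta_n|\to0$ are exactly the laws $\mathbb P^b$ with $|b(t)|\le|\delta|\varrho$ almost everywhere. Along such a convergent sequence, the mean of every $Y\in L^2(\mathbb P)$ converges too.*

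*(c) If $\int_1^\infty\|\Phi(\omega)-\Sigma\|\,d\omega/\omega<\infty$, as in both Matérn models, then $\theta(\eta)-\gamma\log\eta$ converges.*

To interpret this theorem, let $k_L$ be the covariate row of $k$. The vector $\int_0^tk_L$ is nonzero for all small $t>0$, as the proof shows. Under the condition in (c), there is a constant $c_t$ such that

$$
\mathbb E_{\mathbb G_\delta,\Delta_K}\{L(t)\}=\delta\varrho\,\Big|\int_0^tk_L\Big|\cos(\gamma\log K+c_t)+o(1).
$$

The observed mean is zero, so for such $t$ the computed effect changes sign infinitely often. Part (b) resembles Riemann's rearrangement theorem: uneven partitions make this effect converge to any prescribed number of absolute value at most $|\delta|\varrho\int_0^t|k_L|$.

In practice, analysts often keep only the grid values. Let $\epsilon_j^\circ$ be the standardized error in predicting $A(j/K)$ from $\{X(m/K):m\in\mathbb Z,\ m<j\}$. The sampled incremental regime has weight

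$$
Q_K^\circ=\exp\Big(\delta K^{-1/2}\sum_{j=1}^K\epsilon_j^\circ-\delta^2/2\Big).
$$

For an outcome $Y$ measured on the grid, $\mathbb E(Q_K^\circ Y)$ is the usual discrete-time g-formula.

**Theorem 4 (Rotation for sampled data).** *Under the assumptions of Theorem 3, there is a constant $\theta^\circ$ such that*
$$\Big\|Q_K^\circ-\frac{d\mathbb P^{\delta\,\mathbf n(\theta(1/K)+\theta^\circ)}}{d\mathbb P}\Big\|_{L^2(\mathbb P)}\to0.$$

This theorem shows that the rotation is not caused by conditioning on whole treatment segments. In the Matérn case, if $K'/K\to e^{\pi/\gamma}$, raising the dose on the grid of size $K'$ is asymptotically the same as lowering it on the grid of size $K$.

The rotation is slow. In the parsimonious model with $|\nu_1-\nu_2|=1$ and coherence $\rho_{12}/\sqrt{\rho_{11}\rho_{22}}=0.9$, we have $\gamma\approx0.47$. Asymptotically, a twelvefold refinement turns the drift by about $67^\circ$, and a full reversal takes a factor of about $800$. Doubling the grid turns it by only $\gamma\log2$, so near agreement between two neighboring resolutions does not establish convergence.

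## 6 Related Work

### 6.1 Causal Inference in Continuous Time

For point process data, g-formulas are developed by Gill and Robins (2004), Rytgaard, Gerds and van der Laan (2022), and Ryalen, Stensrud and Røysland (2026). There, treatment events and covariate events are labeled in the data. Sun and Crawford (2022) work directly in continuous time through orthogonalization and weighting.

The partition construction we study is that of Ying (2022, 2024). The theorem in Ying (2024) that the identification assumptions impose no restriction assumes a total variation continuity of $t\mapsto\mathbb P(d\bar a\mid\mathscr F_t)$. Our laws lack that property, so there is no contradiction.

The closest convergence result is due to Sun and Crawford (2023). They prove that the sampled g-formula converges for static plans in a bivariate linear diffusion. In their general discussion they assume that the limit exists, and they leave non-Markov models open. Theorem 4 shows that, for incremental regimes, the limit can fail to exist even in a linear Gaussian model.

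### 6.2 Temporal Aggregation and Spectral Factorization

Sims (1971), Hansen and Sargent (1991) and Marcet (1991) study how sampling distorts lag distributions and innovations. Ferrazzano and Fuchs (2013) recover the driving noise of invertible scalar continuous-time ARMA processes from sampled innovations. Kevei (2018) finds high-frequency representations in the multivariate ARMA case. In our setting, Theorem 4 shows that the treatment innovations recover a component of the noise that keeps turning.

Two of our tools are adapted from known ideas. Jumps in a matrix Riemann–Hilbert problem produce complex exponents (see Clancey and Gohberg 1981), as in the oscillating singularity of an interface crack (Williams 1959). This motivates the model factor in Lemma 6. Lemma 5 is an elementary case of the continuity of spectral factorization (Barclay 2004; Ephremidze, Janashia and Lagvilava 2011). To our knowledge, Theorems 1–4 are new.

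## 7 Discussion

### 7.1 Summary of the Paper

For the Gaussian FLD of Assumption 1, a nontrivial target exists exactly when the treatment row of the spectral factor has a limiting direction. This is a restriction on the observed law, and common models violate it. With one covariate and a nonreal $\Sigma$, the incremental g-formula has a continuum of limit points despite stable weights. The time scale of the intervention is then part of the causal question.

### 7.2 Future Directions

Our results leave three cases open:

- **Finite baseline records.** We adjust for the whole pre-study history.
- **Other laws.** Vector treatments, infinitely smooth paths and non-Gaussian processes are not covered.
- **Singular limits.** Definition 1 requires positivity. We do not classify singular limits obtained by extrapolating the Gaussian conditional laws.

## Appendix A: Proof of Theorem 1

### A.1 What a treatment segment reveals

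Let $\mathcal H=L^2([0,1];\mathbb R^d)$. For $\phi\in\mathcal H$ and $z\in\mathbb C$, put
$$\mathcal I(\phi)=\int_0^1\phi\cdot dW,\qquad \mathcal E(z\phi)=\exp\{z\mathcal I(\phi)-z^2\|\phi\|^2/2\}.$$
For bounded $\mathscr F_0$-measurable $\xi$ and $\chi\in\mathcal H$,

$$
\mathbb E\{\xi\,\mathcal E(\chi)\,\mathcal E(z\phi)\}=\mathbb E(\xi)\,e^{z\langle\chi,\phi\rangle}.\tag{5}
$$

The variables $\xi\mathcal E(\chi)$ span a dense subspace of $L^2(\mathbb P)$, and hence of $L^1(\mathbb P)$.

Let $h$ be a bounded analytic scalar or vector function on $\mathbb C_+$, real on $(0,\infty)$. Define $T_h$ on scalar functions in $L^2[0,R]$ by extending by zero, multiplying the Laplace transform by $h$, inverting, and restricting to $[0,R]$. Then $\|T_h\|\le\sup|h|$. These operators are causal, so $T_hT_{h'}=T_{hh'}$ for scalar $h'$.

By (2), $\mathscr G_j$ is generated by $\mathscr F_{t_j}$ and the integrals $\int_{t_j}^tk_A(t-u)\cdot dW(u)$ for $t_j\le t\le t_{j+1}$. In the reversed time $t_{j+1}-u$, the integrands are the right translates of $k_A$, restricted to $[0,\eta_j]$. Their closed span is the closure of the range of convolution with $k_A$.

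That convolution is $T_{g_A}T_{(1+s)^{-\alpha_1}}$, and the range of the second operator contains $C_c^\infty(0,\eta_j)$. The closed span is therefore $S_{\eta_j}$, where
$$S_\eta=\overline{T_{g_A}L^2[0,\eta]}.$$

Let $\Pi_\Delta$ be the orthogonal projection of $\mathcal H$ onto the direct sum of the time-reversed copies of $S_{\eta_j}$. If $\phi$ is supported in block $j$, then $\mathcal I(\Pi_\Delta\phi)$ is $\mathscr G_j$-measurable and $\mathcal I(\phi-\Pi_\Delta\phi)$ is independent of $\mathscr G_j$.

Identify vectors with constant functions. Define a symmetric matrix $0\le M(\eta)\le I$ by
$$v^\top\{I-M(\eta)\}v=\eta^{-1}\operatorname{dist}^2(v,S_\eta),$$
and put $M_\Delta(t)=M(\eta_j)$ on block $j$. For fixed $\phi,\psi\in\mathcal H$,

$$
\langle\Pi_\Delta\phi,\psi\rangle-\langle M_\Delta\phi,\psi\rangle\to0\qquad(|\Delta|\to0).\tag{6}
$$

Indeed, the difference is zero for functions constant on blocks, and block averages converge in $\mathcal H$.

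Finally, let $V=\{v:M(\eta)v\to v\text{ as }\eta\downarrow0\}$. Equivalently, $V=\bigcap_M\ker(I-M)$, where $M$ runs over the limit points of $M(\eta)$ as $\eta\downarrow0$.

The norm $|g_A|$ is bounded above and away from zero on $\mathbb C_+$. By Montel's theorem, every sequence $\eta_n\to0$ has a subsequence along which $g_A(\cdot/\eta_n)$ converges locally uniformly, and the limit obeys the same bounds.

**Lemma 1.** *Let $h_n=g_A(\cdot/\eta_n)\to h$ locally uniformly, and let $v_n\to v$ be real unit vectors.*

*(a) If $h=\beta v$ for a scalar function $\beta$, then $M(\eta_n)v\to v$.*

*(b) If $v_n^\top M(R\eta_n)v_n\to1$, then for all $j,k$ and real $s>0$,*
$$|v_kh_j(s)-v_jh_k(s)|\le C\sqrt{Rs}/(e^{Rs}-1),$$
*where subscripts $j,k$ denote coordinates and $C$ does not depend on $R$.*

*Proof.* Rescaling time by $\eta_n$ turns $S_{R\eta_n}$ into the closed range of $T_{h_n}$ on $L^2[0,R]$. Plancherel's theorem on $\operatorname{Re}s=1$ and dominated convergence give
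$$\|(T_{h_n}-T_h)\phi\|^2\le\frac{e^{2R}}{2\pi}\int\big|\{(h_n-h)\hat\phi\}(1+i\omega)\big|^2d\omega\to0.$$

For (a), the function $1/\beta$ is bounded, so $T_{h_n}T_{1/\beta}1\to v$ in $L^2[0,1]$. Thus $v^\top\{I-M(\eta_n)\}v\to0$.

For (b), choose $x_n=T_{h_n}\phi_n\to v$ in $L^2[0,R]$. Commutativity gives $T_{h_{n,j}}x_{n,k}=T_{h_{n,k}}x_{n,j}$. In the limit, $T_w1=0$ for $w=v_kh_j-v_jh_k$.

Hence $w(s)(1-e^{-Rs})/s$ is the Laplace transform of a function that vanishes on $[0,R]$ and has $L^2$ norm at most $C\sqrt R$. By Cauchy–Schwarz, its modulus is at most $C\sqrt R\,e^{-Rs}/\sqrt{2s}$. ∎

**Lemma 2.** *If $g_A(s)/|g_A(s)|\to v$, then $V=\mathbb Rv$. If there is no limit, then $V=\{0\}$.*

*Proof.* If the direction tends to $v$, every subsequential limit $h$ is parallel to $v$ on the real axis, and hence on $\mathbb C_+$. Lemma 1(a) gives $v\in V$.

Conversely, let $v\in V$ be a unit vector. Apply Lemma 1(b) with $s=1$ and let $R\to\infty$. Every limit point of $g_A(1/\eta)$ is then parallel to $v$. The direction approaches the set $\{v,-v\}$, so by continuity it converges to one of these points. Both assertions follow. ∎

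### A.2 Necessity

**Lemma 3.** *Suppose $|\Delta_n|\to0$ and $\mathbb P_{\mathbb G,\Delta_n}$ converges in total variation to a probability measure $\mathbb P'\ll\mathbb P$. Suppose also that $M_{\Delta_n}\to\bar M$ weak-star in $L^\infty$. Then $\mathbb P'=\mathbb P$ on $\mathscr F_0$, and*
$$\mathbb E'\big[\xi\,\mathcal E\{i(I-\bar M)\phi\}\big]=\mathbb E'(\xi)\tag{7}$$
*whenever $u\in[0,1]$, $\xi$ is bounded and $\mathscr F_u$-measurable, and $\phi\in\mathcal H$ is supported in $[u,1]$.*

*Proof.* The weights $Q_n$ converge in $L^1$ to $Z=d\mathbb P'/d\mathbb P$. Replace each $r_j$ by $r_j+1-\mathbb E(r_j\mid\mathscr F_{t_j})$. This increases $Q_n$ and makes its mean one, so it changes $Q_n$ by $1-\mathbb EQ_n\to0$ in $L^1$. We may therefore assume $\mathbb E(r_j\mid\mathscr F_{t_j})=1$. In particular, $\mathbb E(Z\mid\mathscr F_0)=1$.

Let $u_n$ be the first grid point at or after $u$, and put $\psi_n=(I-\Pi_{\Delta_n})(\phi1_{[u_n,1]})$. The variable $\mathcal E(i\psi_n)$ is a product over the blocks after $u_n$. Its $j$th factor is $\mathscr F_{t_{j+1}}$-measurable, has mean one, and is independent of $\mathscr G_j$. Conditioning backward through the blocks gives
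$$\mathbb E\{Q_n\xi\,\mathcal E(i\psi_n)\}=\mathbb E(Q_n\xi).$$

By (6), $\psi_n$ converges weakly to $\psi=(I-\bar M)\phi$. The variables $\mathcal E(i\psi_n)$ are bounded by $e^{\|\phi\|^2/2}$, so by (5) they converge weak-star in $L^\infty(\mathbb P)$ to $\mathcal E(i\psi)$. Since $Q_n\xi\to Z\xi$ in $L^1$, we obtain (7). ∎

Now let $\mathbb P'$ be a target, and let $M=\lim M(\eta_n)$ with $\eta_n\to0$. Use partitions whose steps equal $\eta_n$, except for a shorter last step. Then $\bar M=M$.

Take $\phi$ constant on $[u,t]$ and zero elsewhere in (7). For every $w$ in the range of $I-M$, it follows that $w\cdot\{W(t)-W(u)\}$ is centered Gaussian and independent of $\mathscr F_u$ under $\mathbb P'$. These ranges span $V^\perp$. Hence $w\cdot W$ is a $\mathbb P'$-martingale for every $w\in V^\perp$.

With Lemma 2, this proves necessity in Theorem 1(a). In case (b), $W$ is a continuous $\mathbb P'$-martingale. Its bracket is $tI$ because $\mathbb P'\ll\mathbb P$. By Lévy's characterization it is a Brownian motion independent of $\mathscr F_0$, so $\mathbb P'=\mathbb P$.

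### A.3 Sufficiency

Let $\mathbb P'$ be as described in Theorem 1(a), with density $Z$. Its density process starts at one, is a Brownian stochastic integral, and stays positive $\mathbb P'$-almost surely. By Girsanov's theorem there is a predictable $b$ such that, under $\mathbb P'$, the process $W-\int b\,dt$ is Brownian and
$$\|b\|<\infty,\qquad\log Z=\int_0^1b\cdot dW-\|b\|^2/2.$$
The martingale condition forces $b=\beta v$ for a scalar process $\beta$. Extend $\beta$ by zero to negative times.

Let $\beta_j$ be the average of $\beta$ over $[t_j-\eta_j,t_j]$, or zero if that average is undefined. Put $\chi_j=\Pi_\Delta(v1_{(t_j,t_{j+1}]})$ and
$$r_j=\exp\{\beta_j\mathcal I(\chi_j)-\beta_j^2\|\chi_j\|^2/2\}.$$
This is $\mathscr G_j$-measurable with conditional mean one given $\mathscr F_{t_j}$, so it defines a regime. With $b_\Delta=\sum_j\beta_j\chi_j$, we have $\log Q_\Delta=\int b_\Delta\cdot dW-\|b_\Delta\|^2/2$.

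Fix a path with $\|b\|<\infty$, and let $\beta_\Delta$ equal $\beta_j$ on block $j$. By Lebesgue differentiation, $\beta_\Delta\to\beta$ almost everywhere. Also, $|\beta_\Delta|$ is bounded by a constant times the Hardy–Littlewood maximal function of $\beta$. Thus $\beta_\Delta\to\beta$ in $L^2[0,1]$. Since $v\in V$,
$$\|b_\Delta-b\|\le\|\beta_\Delta-\beta\|+\|\beta_\Delta\|\sup_{\eta\le|\Delta|}\{1-v^\top M(\eta)v\}^{1/2}\to0.$$

It follows that $Q_\Delta\to Z$ in $\mathbb P'$-probability. Both have $\mathbb P$-mean one, so
$$\mathbb E|Q_\Delta-Z|=2\,\mathbb E'(1-Q_\Delta/Z)^+\to0.$$
This completes the proof of Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### B.1 Three facts about factors

**Lemma 4.** *For bounded analytic $p,q$ on $\mathbb C_+$ and real $s>0$,*
$$p'(s)=-\frac1{2\pi}\int\frac{p(i\omega)-\overline{q(i\omega)}}{(s-i\omega)^2}\,d\omega.\tag{8}$$
*In particular, if $p$ is a factor with boundary values $pp^*=I+\varepsilon$, then*
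$$\|p'(s)\|\le C\int\frac{\|\varepsilon(\omega)\|}{s^2+\omega^2}\,d\omega,\tag{9}$$
*where $C$ depends only on $\sup\|p^{-1}\|$.*

*Proof.* The term with $p$ is Cauchy's formula. The term with $q$ vanishes because $q(z)/(s+z)^2$ is analytic on $\mathbb C_+$ and decays quadratically. For (9), take $q=(p^{-1})^\top$, so that $p-\bar q=\varepsilon(p^*)^{-1}$ on the boundary. ∎

We will use the elementary bound

$$
\int_1^\infty\frac{ds}{s^2+\omega^2}\le\frac{C}{1+|\omega|}.\tag{10}
$$

**Lemma 5.** *Let $p_n$ be factors with $p_n$ and $p_n^{-1}$ uniformly bounded. If $p_np_n^*\to I$ almost everywhere on the imaginary axis, every locally uniform limit of a subsequence is a constant orthogonal matrix.*

*Proof.* The boundary operator norms of $p_n$ and $p_n^{-1}$ tend to one. By the Poisson formula, a limit $p$ satisfies $\|p\|\le1$ and $\|p^{-1}\|\le1$ on $\mathbb C_+$. Thus $p^*=p^{-1}$ is both analytic and antianalytic, and so is constant. It is real on the positive axis. ∎

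**Lemma 6.** *Under Assumptions 1 and 2, there are a real invertible $B$ and a real antisymmetric $J$ with $\Sigma=Be^{i\pi J}B^\top$. If $d=2$, then $\|J\|=\gamma$. Put*
$$g_0(s)=Bs^J,\qquad g_\eta(s)=g(s/\eta).$$
*There are orthogonal matrices $U_\eta$, continuous in $\eta>0$, such that as $\eta\downarrow0$,*
$$g_\eta U_\eta^\top\to g_0,\qquad U_{\lambda\eta}-\lambda^{-J}U_\eta\to0,\tag{11}$$
*locally uniformly in $s\in\mathbb C_+$ and $\lambda>0$. Under the condition in Theorem 3(c), $\eta^JU_\eta$ converges.*

*Proof.* Write $\Sigma=D(I+iN)D$, where $D=(\operatorname{Re}\Sigma)^{1/2}$ and $N$ is real and antisymmetric. Positivity of $\Sigma$ and $\bar\Sigma$ gives $\|N\|<1$. Define
$$i\pi J=\operatorname{artanh}(iN),\qquad B=D(I+N^2)^{1/4}.$$
The power series shows that $J$ is real and antisymmetric. Since $e^{i\pi J}=(I+iN)(I+N^2)^{-1/2}$, we get $\Sigma=Be^{i\pi J}B^\top$. For $d=2$, $\|N\|$ is the ratio in (3), so $\|J\|=\gamma$.

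We have $s^J=|s|^Je^{iJ\arg s}$, with $|s|^J$ orthogonal. Hence $g_0$ is a factor. Its boundary product $g_0g_0^*$ equals $\Sigma$ for $\omega>0$ and $\bar\Sigma$ for $\omega<0$.

Lemma 5 therefore applies to $p_\eta=g_0^{-1}g_\eta$. Let $U_\eta$ be the orthogonal polar factor of $p_\eta(1)$. Montel's theorem gives $p_\eta-U_\eta\to0$ locally uniformly. Together with $p_{\lambda\eta}(1)=\lambda^{-J}p_\eta(1/\lambda)$, this proves (11).

Under the last condition, (9) and (10) show that $p_1'$ is integrable on $[1,\infty)$. Thus $\eta^Jp_\eta(1)=p_1(1/\eta)$ converges. ∎

### B.2 Proof of Theorem 2

**Part (a).** We first show that $\limsup_{\eta\downarrow0}\|M(\eta)\|<1$. Otherwise there are $\eta_n\to0$ and unit vectors $v_n\to v$ with $v_n^\top M(\eta_n)v_n\to1$. Pass to a subsequence with $U_{\eta_n}\to U$. By (11),
$$g_A(s/\eta_n)\to h(s)=U^\top s^{-J}c,\qquad c=B^\top e_1.$$

By Lemma 1(b) with $R=1$, the component of $h(s)$ orthogonal to $v$ tends to zero as $s\to+\infty$. Since $h$ is continuous and $|h(s)|=|c|$ on the real axis, $h(s)$ converges. But $|h(\lambda s)-h(s)|=|\lambda^{-J}c-c|$ does not depend on $s$. Hence $Jc=0$, and $\Sigma e_1=Be^{i\pi J}c=Bc$ is real. This is a contradiction.

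Now take any convergent sequence as in the statement, and pass to a subsequence with $M_{\Delta_n}\to\bar M$ weak-star. Then $\|\bar M\|_\infty<1$, so $I-\bar M$ maps $\mathcal H$ onto itself. Equation (7) with $u=0$ gives $\mathbb E'\{\xi\mathcal E(i\psi)\}=\mathbb E(\xi)$ for every $\psi\in\mathcal H$. These characteristic functionals determine the law, so $\mathbb P'=\mathbb P$.

**Part (b).** On the boundary, $\overline{g_A}=g^{-1}\Phi e_1$. Apply (8) with $p=g_A$ and $q=g^{-1}\Sigma e_1$. Because $\Sigma e_1$ is real, for both signs of $\omega$ we have
$$|p(i\omega)-\overline{q(i\omega)}|\le C\,|\{\Phi(|\omega|)-\Sigma\}e_1|.$$
By (10), $g_A'$ is integrable on $[1,\infty)$. Thus $g_A(s)$ has a nonzero limit, and Theorem 1(a) applies. A nonzero constant drift along $v$ gives a nontrivial target.

**Part (c).** If $\Sigma_{12}$ is not real, the integral diverges and part (a) applies. So suppose $\Sigma$ is real, in which case $J=0$ and $B=\Sigma^{1/2}$.

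Put $p=B^{-1}g$ and write $pp^*=I+\varepsilon$ on the boundary. Then $\varepsilon(\omega)\to0$ and $\operatorname{Im}\varepsilon_{12}=\operatorname{Im}\Phi_{12}/\det B$. Define
$$\mu_s(d\omega)=\frac{s\,d\omega}{\pi(s^2+\omega^2)},\qquad\tau(s)^2=\int\|\varepsilon\|^2d\mu_s.$$
By (10), $\int_1^\infty\tau(s)^2\,ds/s<\infty$.

With $q=(p^{-1})^\top$, decompose the boundary function
$$\varepsilon\bar q=p-\bar q=\{p-p(s)\}-\{\bar q-q(s)\}+\{p(s)-q(s)\}.$$
By the Poisson formula, the three terms are mutually orthogonal in $L^2(\mu_s)$, entry by entry. Each therefore has norm $O(\tau)$. In particular, $\bar q-p(s)$ has norm $O(\tau)$, and $p(s)p(s)^\top=I+O(\tau)$. Formula (8) and Cauchy–Schwarz now give $p'(s)=O(\tau/s)$ and

$$
p'(s)p(s)^{-1}=-\frac1{2\pi}\int\frac{\varepsilon(\omega)}{(s-i\omega)^2}\,d\omega+O(\tau^2/s).\tag{12}
$$

Write $p(s)=H(s)U(s)$ in polar form. The polar decomposition is smooth on invertible matrices, so $H'$ and $U'$ are $O(\tau/s)$, while $H=I+O(\tau)$. Hence
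$$p'p^{-1}=H'+U'U^\top+O(\tau^2/s).$$

The real part of $\varepsilon$ is symmetric. Its imaginary part is antisymmetric and odd in $\omega$. Taking antisymmetric parts in (12) gives
$$U'U^\top=\frac2\pi\int_0^\infty\frac{s\omega\operatorname{Im}\varepsilon(\omega)}{(s^2+\omega^2)^2}\,d\omega+O(\tau^2/s).$$

Integrate over $1\le s\le R$. Up to sign and a convergent term, the continuous angle of $U(R)$ is
$$\frac1\pi\int_0^\infty\operatorname{Im}\varepsilon_{12}(\omega)\Big(\frac\omega{1+\omega^2}-\frac\omega{R^2+\omega^2}\Big)d\omega.$$
The function $\zeta(\omega)=\omega/(1+\omega^2)-1_{\{\omega>1\}}/\omega$ is integrable on $(0,\infty)$, and the expression in parentheses equals
$$1_{\{1<\omega\le R\}}/\omega+\zeta(\omega)-\zeta(\omega/R)/R.$$
The second term contributes a constant. The third contributes $o(1)$, because $\varepsilon$ is bounded and tends to zero.

Thus $U(R)$ converges exactly when the integral in the statement does. Finally, $g_A(s)=U(s)^\top Be_1+o(1)$. In the plane, with $\det U(s)$ constant, this vector has a limiting direction exactly when $U(s)$ converges. Theorem 1 finishes the proof. ∎

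### B.3 Proof of Corollary 1

In each model, $\Phi=\Lambda\Sigma_0\Lambda^*$, where $\Sigma_0$ is the coefficient matrix and $\Lambda(\omega)$ is diagonal, bounded and boundedly invertible. So Assumption 1 holds.

Also $\Phi(\omega)=\Sigma+O(1/\omega)$ as $\omega\to+\infty$. In (a), $\Sigma_{jk}=\rho_{jk}e^{i\pi(\nu_j-\nu_k)/2}$. In (b), $\Sigma_{jk}=\sigma_{jk}$. Apply Theorem 2(a) and (b). ∎

## Appendix C: Proofs of Theorems 3 and 4

For real vectors, identify $\mathbb R^2$ with $\mathbb C$. Replacing $(B,J)$ by $(BS,SJS)$ for a reflection $S$ if needed, we may assume that $J$ is multiplication by $i\gamma$. After reflecting $W$ if needed, $\det U_\eta=1$.

Write $U_\eta^\top$ as multiplication by $e^{i\vartheta(\eta)}$, with $\vartheta$ continuous. By (11),
$$e^{i\{\vartheta(\lambda\eta)-\vartheta(\eta)\}}\to\lambda^{i\gamma}$$
locally uniformly. The difference in the exponent is continuous in $\lambda$ and vanishes at $\lambda=1$, so $\vartheta$ satisfies (4). In particular, $\vartheta(\eta)\to-\infty$.

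### C.1 Proof of Theorem 3

Let $\sigma(\eta)^2=\int_0^\eta|k_A|^2$. The incremental weight is $Q_\Delta=\mathcal E(\delta\chi_\Delta)$, where on block $j$
$$\chi_\Delta(u)=\sqrt{\eta_j}\,k_A(t_{j+1}-u)/\sigma(\eta_j).$$
We have $\|\chi_\Delta\|=1$. The average of $\chi_\Delta$ over a block of length $\eta$ is
$$m(\eta)=\frac{\int_0^1k_\eta}{\|k_\eta\|_{L^2[0,1]}},\qquad k_\eta(u)=\eta^{1-\alpha_1}k_A(\eta u).$$

By (11),
$$U_\eta\hat k_\eta(s)=(\eta+s)^{-\alpha_1}U_\eta g_A(s/\eta)\to s^{-\alpha_1}s^{-J}B^\top e_1.$$
On $\operatorname{Re}s=1$, the left side is dominated by $C|s|^{-\alpha_1}$, which is square integrable. Hence $U_\eta k_\eta$ converges in $L^2[0,1]$ to the inverse transform $k_0$ of the right side.

In complex notation, $k_0(u)$ is a nonzero constant times $u^{\alpha_1-1+i\gamma}$. Therefore
$$\frac{|\int_0^1k_0|}{\|k_0\|_{L^2[0,1]}}=\frac{\sqrt{2\alpha_1-1}}{|\alpha_1+i\gamma|}=\varrho.$$
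With $\theta=\vartheta+\arg\int_0^1k_0$, we obtain

$$
m(\eta)=\varrho\,\mathbf n(\theta(\eta))+o(1).\tag{13}
$$

The same calculation for the covariate row shows that $\int_0^tk_L\ne0$ for small $t$. Part (c) follows from the last assertion of Lemma 6.

Put $m_\Delta(t)=m(\eta_j)$ on block $j$. The difference $\chi_\Delta-m_\Delta$ is bounded in $\mathcal H$ and has zero block averages, so it tends weakly to zero. By (5) and boundedness in $L^2(\mathbb P)$,
$$Q_\Delta-\mathcal E(\delta m_\Delta)\to0\quad\text{weakly in }L^2(\mathbb P).$$
Together with (13), this proves (a).

By (5) again, $b\mapsto\mathcal E(b)$ is weakly continuous on bounded subsets of $\mathcal H$. Closed balls of $\mathcal H$ are weakly compact and metrizable. For (b), it therefore suffices to show that the weak limit points of $m_\Delta$, as $|\Delta|\to0$, are exactly the functions bounded by $\varrho$. By (13), every limit point has this bound.

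Conversely, $\theta$ takes every value modulo $2\pi$ at arbitrarily small $\eta$. Given a step function with values on the circle of radius $\varrho$, partition each of its intervals using a small step with the required phase. The leftover pieces have vanishing total length, so the step function is a limit point.

Every point of the disc is an average of two points of the circle. Rapid alternation then shows that these step functions are weakly dense among all functions bounded by $\varrho$. The set of limit points is weakly closed, which proves (b). ∎

### C.2 Proof of Theorem 4

**Step 1: The sampled innovations.** Put $\eta=1/K$. Consider the process with coordinates $\eta^{-\nu_j}X_j(\eta t)$, driven by $\eta^{-1/2}W(\eta t)$. Its transfer function is $\operatorname{diag}\{(\eta+s)^{-\alpha_j}\}g_\eta(s)$.

Apply the filter $(1-e^{-\eta-s})^{\alpha_j}$ to coordinate $j$. This filter uses only integer lags, is causal and causally invertible, and has leading coefficient one. It therefore preserves the one-step prediction errors at integer times. The new transfer function is $E_\eta g_\eta$, where
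$$E_\eta(s)=\operatorname{diag}\Big\{\frac{(1-e^{-\eta-s})^{\alpha_j}}{(\eta+s)^{\alpha_j}}\Big\}.$$
The sampled spectral density is
$$\Phi_\eta^\circ(\omega)=\sum_{n\in\mathbb Z}(E_\eta g_\eta g_\eta^*E_\eta^*)(i\omega+2\pi in).$$
We use the same formulas at $\eta=0$, with $g_0$ from Lemma 6.

The $j$th entry of $E_\eta(i\omega)$ is $O\{(1+|\omega|)^{-\alpha_j}\}$ and is bounded away from zero on $[-\pi,\pi]$, uniformly for $0\le\eta\le1$. Since $2\alpha_j>1$, both $\Phi_\eta^\circ$ and its inverse are uniformly bounded. Dominated convergence gives $\Phi_\eta^\circ\to\Phi_0^\circ$ almost everywhere.

Let $g_\eta^\circ$ be the factor of $\Phi_\eta^\circ$ that is lower triangular with positive diagonal at $e^{-s}=0$. The standardized innovations have transfer function
$$\Psi_\eta=(g_\eta^\circ)^{-1}E_\eta g_\eta.$$
By the triangular normalization, their first coordinates are the $\epsilon_j^\circ$.

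Apply Lemma 5 to $(g_0^\circ)^{-1}g_\eta^\circ$, taking subsequential limits on the disc in the variable $e^{-s}$. Each limit is a constant orthogonal matrix that is lower triangular with nonnegative diagonal, and hence equals $I$. So $g_\eta^\circ\to g_0^\circ$ locally uniformly.

**Step 2: Low frequencies.** The functions $q_\eta=(g_\eta^\circ)^{-1}g_\eta$ are factors with uniform bounds. By Step 1 and (11), $q_\eta U_\eta^\top\to q_0$ locally uniformly.

For $|\omega|\le1$, we have $E_\eta(i\omega)=I+O(\eta+|\omega|)$. The terms of $\Phi_\eta^\circ$ with $n\ne0$ sum to $O\{(\eta+|\omega|)^{2\min_j\alpha_j}\}$. Consequently, on the whole imaginary axis,
$$\|q_\eta q_\eta^*-I\|\le C\min(1,\eta+|\omega|).$$
By (9),

$$
\|q_\eta'(s)\|\le C\{\eta/s+\log(1/s)\},\qquad0<s<\tfrac12.\tag{14}
$$

At $\eta=0$, this shows that $U^\circ=\lim_{s\downarrow0}q_0(s)$ exists. Lemma 5, applied to $q_0(x\,\cdot)$ as $x\downarrow0$, shows that $U^\circ$ is orthogonal.

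Fix $\lambda>0$ and $0<x<\frac12$. Integrating (14) gives
$$\limsup_{\eta\downarrow0}\|q_\eta(\lambda\eta)-q_\eta(x)\|\le Cx\log(1/x).$$
Let $\eta\downarrow0$ and then $x\downarrow0$. Since $E_\eta(\lambda\eta)\to I$, we conclude that

$$
\Psi_\eta(\lambda\eta)U_\eta^\top\to U^\circ\qquad\text{for every }\lambda>0.\tag{15}
$$

**Step 3: The weight.** Write
$$K^{-1/2}\sum_{j=1}^K\epsilon_j^\circ=\int_{-\infty}^1\chi_K(1-u)\cdot dW(u).$$
The left side is standard normal, so $\chi_K$ has norm one in $L^2([0,\infty);\mathbb R^2)$. Its Laplace transform is
$$\hat\chi_K(\lambda)=\eta\sum_{j=0}^{K-1}e^{-\lambda j\eta}\;\Psi_\eta(\lambda\eta)^\top e_1.$$

Put $w=(U^\circ)^\top e_1$. By (15), $U_\eta\hat\chi_K(\lambda)\to w(1-e^{-\lambda})/\lambda$ for every $\lambda>0$. Decaying exponentials span a dense subspace of $L^2[0,\infty)$, so $U_\eta\chi_K\to w1_{[0,1]}$ weakly. The limit also has norm one, so the convergence is strong. Thus
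$$K^{-1/2}\sum_{j=1}^K\epsilon_j^\circ-(U_\eta^\top w)\cdot W(1)\to0\quad\text{in }L^2(\mathbb P).$$

The two terms are jointly Gaussian with variance one. After multiplying by $\delta$ and exponentiating, their difference still tends to zero in $L^2$. Finally, $U_\eta^\top w=\mathbf n(\theta(\eta)+\theta^\circ)$ for a constant $\theta^\circ$. ∎
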